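# THE ACCELERATED GOLDEN RATIO PRIMAL-DUAL ALGORITHM SOLVES SEMIALGEBRAIC CONVEX PROBLEMS WITHOUT STRONG DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the extended golden ratio primal-dual algorithm of Zhou, Chang and Yang for minimizing $h(x)+g(x)+f(Kx)$ in finite dimension, where $h$ is convex with Lipschitzian gradient and $f,g$ are closed proper convex. Its accelerated version was designed for strongly convex problems with a saddle point. We prove that, if $f$ and $g$ are semialgebraic, the same iteration needs neither hypothesis and tolerates any duality gap. On every feasible problem of this class, the averaged iterates have feasibility violation $o(1/N)$ and their function values tend to the primal optimal value. The primal iterates converge to a solution whenever one exists. The class contains all semidefinite programs. The linear growth of the dual step sizes is essential. For growth of order $n^a$ with $0\le a<1$, we characterize the convex problems of finite optimal value on which the function values converge to that value. This happens on all solvable semidefinite programs of singularity degree at most $d\ge1$ exactly when $a>1-2^{1-d}$. Finally, no algorithm based on proximity operators, even a randomized one, finds the optimal value of every solvable convex problem in the limit.

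**Key words:** *structured convex optimization, primal-dual, full-splitting, golden ratio, duality gap, semialgebraic function, singularity degree*

**Mathematics Subject Classification:** *90C25, 90C22, 90C46, 65K05*

---

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^q}\ F(x):=h(x)+g(x)+f(Kx).\tag{1.1}$$

Throughout, $g:\mathbb R^q\to(-\infty,+\infty]$ and $f:\mathbb R^p\to(-\infty,+\infty]$ are closed, proper and convex, $h$ is convex with an $L$-Lipschitz gradient, and $K$ is a nonzero $p\times q$ matrix. We write $\Phi^\star=\inf F$ and call the problem feasible if $\Phi^\star<+\infty$. Its constrained form and its dual are

$$\min_{x,w}\{\Phi(x,w):=h(x)+g(x)+f(w)\mid Kx-w=0\},\qquad \max_y\ -f^*(y)-(g+h)^*(-K^\top y).$$

Zhou, Chang and Yang [23] analyzed a full-splitting method for (1.1), the extended golden ratio primal-dual algorithm (E-GRPDA). They obtained the rate $\mathcal O(1/N)$ for fixed step sizes, and $\mathcal O(1/N^2)$ for an accelerated version under strong convexity. Their optimality measures are the function value residual $\Phi(x,w)-\Phi^\star$ and the feasibility violation $\|Kx-w\|$.

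Neither measure refers to a primal or dual solution, but the proofs in [23] start from a saddle point. The standing qualification condition there is

$$K\big(\operatorname{ri}\operatorname{dom}g\big)\cap\operatorname{ri}\operatorname{dom}f\ne\emptyset.\tag{1.2}$$

It gives strong duality, although not a primal solution, as $f=g=0$ and $h(x)=\log(1+e^x)$ show. Without (1.2) there can be a duality gap. For example, the semidefinite program

$$\min\{-X_{12}\mid X_{11}=0,\ X\in\mathbb S^2_+\}\tag{1.3}$$

has the attained optimal value $0$, but it becomes unbounded below as soon as $X_{11}$ is allowed to be positive. An algorithm that is feasible only in the limit can therefore be drawn to wrong values. We will see that this happens to E-GRPDA with fixed step sizes on (1.3), from every starting point.

It is noted in [23] that the strong convexity modulus does not appear in the accelerated iteration. The iteration can thus be run on any convex problem, and we ask what it computes. Our main result, Theorem 3.6, is the following. *If $f$ and $g$ are semialgebraic, or if (1.2) holds, then the unmodified accelerated E-GRPDA, with iterates $x_n$ and averaged iterates $(\tilde x_N,\tilde w_N)$, behaves as in this table.*

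| Problem (1.1) | $N\lVert K\tilde x_N-\tilde w_N\rVert$ | $\Phi(\tilde x_N,\tilde w_N)$ | $x_n$ |
|---|---|---|---|
| has a solution | $\to0$ | $\to\Phi^\star$ | converges to a solution |
| has a finite, unattained value | $\to0$ | $\to\Phi^\star$ | $\lVert x_n\rVert\to\infty$ |
| is unbounded below | $\to0$ | $\to-\infty$ | $\lVert x_n\rVert\to\infty$ |
| is infeasible | unbounded | | |

In the semialgebraic case nothing is assumed about the dual problem. The explanation is that the iterates asymptotically follow the proximal point algorithm for the unsplit function $F$ (Theorem 3.5), even when the subdifferential sum rule fails. The same conclusions hold for a variable step size form of the Condat-Vu algorithm.

Two further results show why the step sizes and some hypothesis on $f,g$ are needed. Among dual step sizes that grow like a power of $n$, only the linear growth used for acceleration succeeds on all solvable semidefinite programs (Section 4). For general convex $f$ and $g$, no algorithm based on proximity operators succeeds on all solvable problems (Section 5).

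### 1.1 Related algorithms

The convex combination step of E-GRPDA is due to Malitsky [13]. Chang and Yang [3] brought it to primal-dual splitting as an alternative to the extrapolation of Chambolle and Pock [2], Condat [4] and Vu [22]. The convergence theory in these papers assumes a saddle point or, for variational inequalities, a solution. Recent work on larger, adaptive and accelerated step sizes includes [5, 18, 19].

The closest earlier work concerns Douglas-Rachford splitting. Ryu, Liu and Yin [17] showed that this method and ADMM produce approximate solutions of pathological problems under strong duality, and they gave examples of failure without it. Liu, Ryu and Yin [10] used several runs of Douglas-Rachford splitting to classify conic programs. Their tests do not in general separate solvable programs with a gap, programs with an unattained value, and unbounded programs without an improving direction. Malitsky [12] analyzed the Chambolle-Pock method for linear constraints without Lagrange multipliers. He assumes a nonempty bounded solution set, which excludes a gap.

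Conic programs with a gap can be solved by facial reduction, given exact solutions of a sequence of auxiliary problems [11, 16]. Tsuchiya, Lourenço, Muramatsu and Okuno [21] showed that, under simultaneous primal and dual perturbations, the limiting value of a semidefinite program depends on the ratio of the perturbations. Theorem 4.2 exhibits a related effect for step sizes.

Two classical ideas lie behind our analysis. Kato and Masuda [9] proved that, on bounded time intervals, splitting with vanishing steps approximates the gradient flow of a sum of convex functions without a qualification condition. The tracking property in Theorem 3.5, which holds on an unbounded time interval, is a discrete form of the almost-orbit property of Miyadera and Kobayasi [14]. To our knowledge, no single-loop splitting method was previously known to have the properties in the table on all semidefinite programs.

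### 1.2 Notation and preliminaries

We write $\phi=(1+\sqrt5)/2$ and $t_+=\max\{t,0\}$, and $\operatorname{Prox}$ denotes the proximity operator. The letter $C$ stands for positive constants that may depend on the problem, the starting point and the step size sequences, but not on the iteration index. The relation $\alpha_n\asymp\beta_n$ means $\beta_n/C\le\alpha_n\le C\beta_n$ for large $n$. The $j$-fold iterate of the exponential function is $\exp_j$.

A function is *semialgebraic* if its epigraph is a finite union of sets given by finitely many polynomial equations and inequalities. It is *definable in $\mathbb R_{\exp}$* if its epigraph is described by a first-order formula built from real polynomials and the exponential function. The second class also covers exponential and power cone programs.

Closed proper convex functions have affine minorants, so

$$h(x)\ge-C(1+\|x\|),\qquad g(x)+f(w)\ge-C(1+\|x\|+\|Kx-w\|).\tag{1.4}$$

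We need the following known facts about the proximal point algorithm.

**Lemma 1.1.** *Let $F$ be closed, proper and convex, let $\lambda_n>0$ with $\sum\lambda_n=\infty$, and let*

$$X_{n+1}=\operatorname{Prox}_{\lambda_nF}(X_n),\qquad v_{n+1}=(X_n-X_{n+1})/\lambda_n\in\partial F(X_{n+1}).\tag{1.5}$$

*Then $F(X_n)\to\inf F$. The sequence $X_n$ converges to a minimizer if there is one, and $\|X_n\|\to\infty$ otherwise. Moreover, $\|v_{n+1}\|\le\|v\|$ for every $v\in\partial F(X_n)$, and $v_n\to0$ if $\inf F$ is finite.*

For the statements on $F(X_n)$ and $X_n$, see [8]. Those on $v_n$ follow from the monotonicity of $\partial F$ and from $\lambda_n\|v_{n+1}\|^2\le F(X_n)-F(X_{n+1})$.

### 1.3 Organization

Section 2 states the algorithm and introduces a modulus that measures how degenerate a problem is. Section 3 proves the main result. Section 4 treats fixed and slowly growing step sizes, and Section 5 contains the impossibility result. Section 6 concludes.

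## 2 E-GRPDA with variable step sizes

The following assumption is in force in Sections 3 and 4.

**Assumption 2.1.** The parameter $\psi$ lies in $(1,\phi]$. The positive sequences $\{\tau_n\}$ and $\{\sigma_n\}$ are nonincreasing and nondecreasing, respectively, and

$$\sum_n\tau_n=\infty,\qquad \frac{\tau_{n+1}}{\tau_n}\to1,\qquad \lim_n\tau_n\sigma_n>0,\qquad \lim_n\tau_n\big(\sigma_n\|K\|^2+2L\big)<\psi .$$

**Algorithm 2.2** (E-GRPDA)**.**

*Step 0.* Choose $x_0\in\mathbb R^q$ and $y_0\in\mathbb R^p$. Put $z_0=x_0$ and $n=1$.

*Step 1.* Compute

$$\begin{aligned}
z_n&=\tfrac{\psi-1}{\psi}x_{n-1}+\tfrac1\psi z_{n-1},\\
x_n&=\operatorname{Prox}_{\tau_ng}\big(z_n-\tau_nK^\top y_{n-1}-\tau_n\nabla h(x_{n-1})\big),\\
w_n&=\operatorname{Prox}_{f/\sigma_n}(Kx_n+y_{n-1}/\sigma_n),\\
y_n&=y_{n-1}+\sigma_n(Kx_n-w_n).
\end{aligned}$$

*Step 2.* Increase $n$ by one and repeat Step 1.

We use the abbreviations

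$$r_n=Kx_n-w_n,\qquad\Phi_n=\Phi(x_n,w_n),\qquad T_N=1+\sum_{n=1}^N\tau_n,\qquad S_N=\sum_{n=1}^N\sigma_n .$$

The averaged iterates are $(\tilde x_N,\tilde w_N)=S_N^{-1}\sum_{n=1}^N\sigma_n(x_n,w_n)$. They satisfy

$$K\tilde x_N-\tilde w_N=\frac{y_N-y_0}{S_N},\qquad \Phi(\tilde x_N,\tilde w_N)\le\bar\Phi_N:=\frac1{S_N}\sum_{n=1}^N\sigma_n\Phi_n.\tag{2.1}$$

We call the step sizes *growing* if $\liminf_n n(1-\sigma_n/\sigma_{n+1})>0$. They are *of order* $a\in[0,1]$ if $\sigma_n\asymp n^a$. In that case $\tau_n\asymp n^{-a}$ and $S_n\asymp n^{1+a}$. Also $T_n\asymp n^{1-a}$ if $a<1$, and $T_n\asymp\log n$ if $a=1$.

Both algorithms of [23], including their averaged iterates, are special cases.

**Fixed step sizes** [23, Algorithm 3.2]: These satisfy Assumption 2.1 and are of order $0$.

**Accelerated step sizes** [23, Algorithm 4.1]: Take any $\rho>0$ and $\mu\in(0,1)$. Let $t_0=1$ and $t_n=(1+\sqrt{1+4t_{n-1}^2})/2$. In our indexing, with $\sigma_0=\rho$,

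$$\sigma_n=\rho t_{n-1},\qquad \tau_n=\psi\Big/\Big(\frac{L(\psi+1)}2+\frac{\sigma_{n-1}\|K\|^2}{1-\mu}\Big).\tag{2.2}$$

Here $\frac12\le t_n-t_{n-1}\le1$ and $\tau_n\sigma_n\|K\|^2\to(1-\mu)\psi$. Hence these step sizes satisfy Assumption 2.1, are growing, and are of order $1$.

In place of a multiplier, we use a modulus that tells how nearly feasible a point must be in order to be repaired at small cost.

**Definition 2.3.** For $t\ge1$, let $\omega(t)$ be the largest $\eta\in[0,1]$ with the following property. Whenever $\|x\|\le t$, $g(x)+f(w)\le t$ and $\|Kx-w\|<\eta$, there is $\hat x$ such that

$$\|\hat x-x\|\le1/t,\qquad g(\hat x)+f(K\hat x)\le g(x)+f(w)+1/t.\tag{2.3}$$

**Lemma 2.4.** *For every problem (1.1), feasible or not, $\omega$ is positive and nonincreasing. Moreover:*

(i) *If $f$ and $g$ are semialgebraic, or if (1.2) holds, then there is $k\ge1$ such that $\omega(t)\ge t^{-k}$ for large $t$.*

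(ii) *If $f$ and $g$ are definable in $\mathbb R_{\exp}$, then there is $i$ such that $\omega(t)\ge1/\exp_i(t)$ for large $t$.*

*Proof.* Monotonicity is clear. If $\omega(t)=0$, there are pairs $(x^j,w^j)$ with $\|x^j\|\le t$, $g(x^j)+f(w^j)\le t$ and $Kx^j-w^j\to0$, none of which admits a point as in (2.3). Along a subsequence, $x^j\to\hat x$ and $w^j\to K\hat x$. By lower semicontinuity, this $\hat x$ satisfies (2.3) for large $j$, a contradiction.

The function $\omega$ is given by a first-order formula in the epigraphs of $f$ and $g$. If these are semialgebraic, then so is $1/\omega$, by the Tarski-Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power [1, Proposition 2.6.1]. Likewise, a function on a half-line that is definable in $\mathbb R_{\exp}$ is eventually bounded by some $\exp_i$ [6]. This proves (ii) and the first case of (i).

Now assume (1.2). Then $0$ is in the relative interior of $D=K\operatorname{dom}g-\operatorname{dom}f$. So $D$ contains a polytope that contains the ball of $\operatorname{span}D$ with center $0$ and some radius $\varrho>0$. Representing the vertices and taking convex combinations, we can write every point of this ball as $Kx'-w'$ with $\|x'\|\le C$ and $g(x')+f(w')\le C$.

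Let $(x,w)$ be as in Definition 2.3, with $r=Kx-w\neq0$. Choose $(x',w')$ for the point $-\varrho r/\|r\|$, and put $s=\|r\|/(\varrho+\|r\|)$. Then $(1-s)(x,w)+s(x',w')$ has the form $(\hat x,K\hat x)$. By convexity and (1.4), both $\|\hat x-x\|$ and the increase of $g+f$ are at most $Ct\|r\|$. Hence $k=3$ works. □

## 3 Analysis of the accelerated E-GRPDA

We begin with the usual golden ratio estimate [3, 13, 23], stated for an arbitrary comparison pair instead of a saddle point. Put $\kappa=\psi/(\psi-1)$, $d_n=x_n-x_{n-1}$, $\delta_n=\tau_{n+1}/\sigma_n$, and

$$\lambda_n=\frac{\tau_{n+1}}\kappa,\qquad u_n=z_{n+1},\qquad Y_n=\frac{\delta_n\|y_{n-1}\|^2+L\tau_{n+1}\|d_n\|^2}{\kappa},\qquad E_n(x)=\|u_n-x\|^2+Y_n .$$

By Assumption 2.1,

$$\lambda_n\text{ is nonincreasing},\qquad\lambda_n\asymp\tau_n,\qquad\|y_n\|^2\le C\sigma_n^2Y_{n+1}.\tag{3.1}$$

**Lemma 3.1.** *There are $n_0$ and $c>0$ such that, for all $n\ge n_0$ and $(x,w)\in\operatorname{dom}\Phi$,*

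$$2\lambda_n\big(\Phi_n-\Phi(x,w)-\langle y_n,Kx-w\rangle\big)\le E_n(x)-E_{n+1}(x)-\Delta_n,\tag{3.2}$$

*where $\Delta_n=c\big(\|r_n\|^2+\|x_n-u_n\|^2+(1-\sigma_n/\sigma_{n+1})Y_{n+1}\big)$.*

*Proof.* We have $x_n-z_n=\psi(x_n-z_{n+1})$ and $y_n\in\partial f(w_n)$. The optimality conditions for $x_{n+1}$ and $x_n$, together with convexity, give

$$\begin{aligned}
g(x_{n+1})-g(x)&\le\big\langle\tfrac1{\tau_{n+1}}(x_{n+1}-z_{n+1})+K^\top y_n+\nabla h(x_n),\,x-x_{n+1}\big\rangle,\\
g(x_n)-g(x_{n+1})&\le\big\langle\tfrac\psi{\tau_n}(x_n-z_{n+1})+K^\top y_{n-1}+\nabla h(x_{n-1}),\,d_{n+1}\big\rangle,\\
f(w_n)-f(w)&\le\langle y_n,w_n-w\rangle,\\
h(x_n)-h(x)&\le\langle\nabla h(x_n),x_n-x\rangle .
\end{aligned}$$

Add these inequalities and multiply by $2\tau_{n+1}$. With $\psi_n=\psi\tau_{n+1}/\tau_n$ and $s_n=\tau_{n+1}\sigma_n$, we find that $\kappa$ times the left side of (3.2) is at most

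$$\begin{aligned}
&2\langle x_{n+1}-z_{n+1},x-x_{n+1}\rangle+2\psi_n\langle x_n-z_{n+1},d_{n+1}\rangle-2\tau_{n+1}\langle y_n,r_n\rangle\\
&\qquad-2s_n\langle r_n,Kd_{n+1}\rangle+L\tau_{n+1}\big(\|d_n\|^2+\|d_{n+1}\|^2\big).
\end{aligned}\tag{3.3}$$

Using $x_{n+1}=\kappa u_{n+1}-(\kappa-1)u_n$, we expand the first three inner products:

$$\begin{aligned}
2\langle x_{n+1}-z_{n+1},x-x_{n+1}\rangle&=\kappa\|u_n-x\|^2-\kappa\|u_{n+1}-x\|^2-(1+\tfrac1\psi)\|x_{n+1}-u_n\|^2,\\
2\langle x_n-z_{n+1},d_{n+1}\rangle&=\|x_{n+1}-u_n\|^2-\|x_n-u_n\|^2-\|d_{n+1}\|^2,\\
-2\tau_{n+1}\langle y_n,r_n\rangle&=\delta_n\|y_{n-1}\|^2-\delta_n\|y_n\|^2-s_n\|r_n\|^2 .
\end{aligned}$$

Since $\psi_n\le\psi\le1+1/\psi$, the expression (3.3) is at most

$$\begin{aligned}
&\kappa\big(E_n(x)-E_{n+1}(x)\big)-\psi_n\|x_n-u_n\|^2-(\delta_n-\delta_{n+1})\|y_n\|^2\\
&\qquad-\Big[(\psi_n-2L\tau_{n+1})\|d_{n+1}\|^2-2s_n\|K\|\,\|d_{n+1}\|\,\|r_n\|+s_n\|r_n\|^2\Big].
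\end{aligned}$$

By Assumption 2.1, the coefficients in the bracket converge to those of a positive definite quadratic form in $(\|d_{n+1}\|,\|r_n\|)$. Also $\psi_n\to\psi$ and $\delta_n-\delta_{n+1}\ge(1-\sigma_n/\sigma_{n+1})\delta_{n+1}$. This gives (3.2) for large $n$ and small $c$. □

**Remark 3.2.** The lemmas and theorems of Sections 3 and 4 use the algorithm only through (2.1), (3.1) and (3.2). They therefore also cover the scheme in which the convex combination is replaced by $z_1=x_0$ and $z_{n+1}=x_n-\tau_n\sigma_nK^\top r_n$. For fixed step sizes this is the Condat-Vu algorithm with dual extrapolation. The last condition of Assumption 2.1 is then replaced by $L\tau_n\to0$ and $\lim\tau_n\sigma_n\|K\|^2<1$.

To verify this, take $u_n=z_n$, $\lambda_n=\tau_n$, $\delta_n=\tau_n/\sigma_n$, $s_n=\tau_n\sigma_n$ and $Y_n=\delta_n\|y_{n-1}\|^2+2L\tau_n\|z_n-x_{n-1}\|^2$. The optimality conditions for $x_n,w_n$ and the descent lemma bound the left side of (3.2) by

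$$2\langle z_{n+1}-z_n,x-x_n\rangle-2\tau_n\langle y_n,r_n\rangle+L\tau_n\|d_n\|^2 .$$

Expanding the inner products and using $\|d_n\|^2\le2\|x_n-z_n\|^2+2\|z_n-x_{n-1}\|^2$, we bound this in turn by

$$E_n(x)-E_{n+1}(x)-(1-2L\tau_n)\|x_n-u_n\|^2-s_n\big(1-(1+2L\tau_{n+1})s_n\|K\|^2\big)\|r_n\|^2-(\delta_n-\delta_{n+1})\|y_n\|^2,$$

which gives (3.2).

The next lemma provides a crude growth bound and converts (3.2) into bounds on averages. Put $Q(x,w)=1+\|x\|^2+\Phi(x,w)_+$.

**Lemma 3.3.** (i) *There is $C$ such that, for all $(x,w)\in\operatorname{dom}\Phi$ and $N\ge n_0$,*

$$\max_{n_0\le n\le N+1}E_n(x)+\sum_{n=n_0}^N\Delta_n\le C\Big(T_N^2\,Q(x,w)+\|Kx-w\|\sum_{n=1}^N\tau_n\|y_n\|\Big).$$

(ii) *Let the step sizes be of order $a$. If $D_n\ge0$ and $2\lambda_n\alpha_n\le D_n-D_{n+1}$ for $n\ge n_0$, then*

$$\frac1{S_N}\sum_{n=n_0}^N\sigma_n\alpha_n\le CN^{a-1}\max_{n_0\le n\le N}D_n,$$

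*with $C$ independent of $\{\alpha_n\}$ and $\{D_n\}$. If $a>0$ and $D_n$ converges, the left side is at most $o(N^{a-1})$.*

*Proof.* (i) By (1.4), $\Phi_n\ge-C(1+\|x\|+\sqrt{E_n(x)}+\sqrt{\Delta_n})$. Insert this into (3.2) and apply Young's inequality to the term with $\sqrt{\Delta_n}$. This gives

$$E_{n+1}(x)+\tfrac12\Delta_n\le E_n(x)+C\tau_n\Big(Q(x,w)+\sqrt{E_n(x)}+\|y_n\|\,\|Kx-w\|\Big).$$

Let $M$ be the maximum in (i) and let $B=\|Kx-w\|\sum_{n\le N}\tau_n\|y_n\|$. Since $E_{n_0}(x)\le CQ(x,w)$, summation bounds both $M$ and $\sum\Delta_n$ by $C(T_NQ(x,w)+T_N\sqrt M+B)$. Young's inequality now proves (i).

(ii) The weights $W_n=\sigma_n/\lambda_n\asymp n^{2a}$ are nondecreasing. Summation by parts gives $\sum_{n=n_0}^NW_n(D_n-D_{n+1})\le W_N\max D_n$. If $D_n$ converges and $a>0$, this sum is $o(W_N)$ by Kronecker's lemma. Finally, $W_N/S_N\asymp N^{a-1}$. □

We now compare the iterates with a moving point. A *proximal sequence* is a sequence (1.5), started at any index, for the function $F$ in (1.1) and the numbers $\lambda_n$ above. For such a sequence put

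$$D_n=E_n(X_n),\qquad A_n(x)=F(X_{n+1})+\langle v_{n+1},x-X_{n+1}\rangle .$$

Then $A_n$ is an affine minorant of $F$. Since

$$\|u_n-X_{n+1}\|^2\le\|u_n-X_n\|^2+2\lambda_n\langle v_{n+1},u_n-X_{n+1}\rangle,$$

inequality (3.2) at the pair $(X_{n+1},KX_{n+1})$ yields

$$2\lambda_n\big(\Phi_n-A_n(u_n)\big)\le D_n-D_{n+1}-\Delta_n.\tag{3.4}$$

The difficulty is that $\Phi_n$ can lie far below $A_n(x_n)$, because $(x_n,w_n)$ is infeasible. We show that the weighted deficits are summable under the condition

$$\tau_nT_n^6\le C\,\omega(T_n^4)^2\quad\text{for all }n.\tag{3.5}$$

This asks that the primal step size be small in terms of the sum of the primal step sizes used so far.

**Lemma 3.4.** *Let (1.1) be feasible and let (3.5) hold. There are $n_1\ge n_0$ and a summable sequence $\zeta_n\ge0$ such that, for every proximal sequence and every $n\ge n_1$ with $\|v_{n+1}\|\le T_n^2$,*

$$D_{n+1}+\tfrac12\Delta_n\le D_n+\zeta_n.\tag{3.6}$$

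*Proof.* Fix $x^\circ\in\operatorname{dom}F$. Lemma 3.3(i) at $(x^\circ,Kx^\circ)$ and (1.4) give

$$\|x_n\|\le CT_n,\qquad\Phi_n\ge-CT_n,\qquad\sum_{j\le n}\|r_j\|^2\le CT_n^2.\tag{3.7}$$

Summing (3.2) at the same pair gives $\sum_{j\le n}\lambda_j\Phi_j\le CT_n$. With (3.7), this implies $\sum_{j\le n}\tau_j(\Phi_j)_+\le CT_n^2$.

If $\alpha_n\ge0$ and $\sum_{j\le n}\alpha_j\le CT_n^2$, then $\sum\alpha_n/T_n^3<\infty$, as one sees by grouping the indices with $2^i\le T_n<2^{i+1}$. Applying this to $\|r_n\|^2$, $\tau_n(\Phi_n)_+$ and $\tau_nT_n$, we obtain

$$\sum_n\frac{\|r_n\|^2}{T_n^3}<\infty,\qquad\sum_n\frac{\tau_n(\Phi_n)_+}{T_n^3}<\infty,\qquad\sum_n\frac{\tau_n}{T_n^2}<\infty.\tag{3.8}$$

Put $\omega_n=\omega(T_n^4)$. We record what Definition 2.3 gives for $t=T_n^4$, using (1.4) and $\|\nabla h(x)\|\le C(1+\|x\|)$. Fix $C_0$ and let $n$ be large. If $\|x\|\le C_0T_n$, $\Phi(x,w)\le C_0T_n^3$ and $\|Kx-w\|<\omega_n$, then there is $\hat x$ with

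$$\|\hat x-x\|\le T_n^{-4},\qquad F(\hat x)\le\Phi(x,w)+CT_n^{-3}.\tag{3.9}$$

Let $\|v_{n+1}\|\le T_n^2$. We claim that, for large $n$,

$$A_n(x_n)-\Phi_n\le e_n:=C\Big(T_n^{-2}+T_n^3\,\frac{\|r_n\|^2}{\omega_n^2}\Big),\tag{3.10}$$

where neither $C$ nor the threshold for $n$ depends on the proximal sequence. First,

$$A_n(x_n)\le F(x^\circ)+T_n^2\|x_n-x^\circ\|\le CT_n^3 .$$

Together with (3.7), this proves (3.10) if $\|r_n\|\ge\omega_n$. The claim is trivial if $\Phi_n\ge A_n(x_n)$. In the remaining case, (3.9) applies to $(x_n,w_n)$, and

$$A_n(x_n)\le A_n(\hat x)+T_n^{-2}\le F(\hat x)+T_n^{-2}\le\Phi_n+CT_n^{-2}.$$

This proves (3.10). Next,

$$2\lambda_n\big(A_n(u_n)-A_n(x_n)\big)\le2\lambda_nT_n^2\|u_n-x_n\|\le\tfrac12\Delta_n+C\tau_n^2T_n^4 .$$

Thus (3.4) gives (3.6) with $\zeta_n=2\lambda_ne_n+C\tau_n^2T_n^4$. By (3.5) and $\omega_n\le1$,

$$\zeta_n\le C\big(\tau_nT_n^{-2}+\|r_n\|^2T_n^{-3}\big),$$

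which is summable by (3.8). □

We can now prove a general convergence theorem. It makes no structural assumption on $f$ and $g$ beyond (3.5).

**Theorem 3.5.** *Let (1.1) be feasible, and let the step sizes be growing and satisfy (3.5).*

(i) *We have $r_n\to0$. If $\{X^m_n\}_{n\ge m}$ denotes the proximal sequence with $X_m^m=x_m$, then*

$$\lim_{m\to\infty}\ \sup_{n\ge m}\|x_n-X_n^m\|=0 .$$

(ii) *If (1.1) has a solution, then $x_n$ converges to a solution. Otherwise $\|x_n\|\to\infty$.*

(iii) *If $\Phi$ is uniformly continuous on its domain, as it is for linear conic programs, then $\Phi(x_n,w_n)\to\Phi^\star$.*

(iv) *If the step sizes are of order $a\in(0,1]$, then $\Phi(\tilde x_N,\tilde w_N)\to\Phi^\star$ and $\|K\tilde x_N-\tilde w_N\|=o(1/N)$. If in addition a solution exists, then $|\Phi(\tilde x_N,\tilde w_N)-\Phi^\star|=o(N^{a-1})$.*

*In (iii) and (iv), the value $\Phi^\star=-\infty$ is allowed.*

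*Proof.* Take any one proximal sequence. Its subgradients $v_n$ are bounded, so (3.6) holds for large $n$. Hence $D_n$ converges and $\sum\Delta_n<\infty$. In particular, $r_n\to0$ and $x_n-u_n\to0$. Since the step sizes are growing, we also have $\sum Y_n/n<\infty$.

We next restart the proximal sequence close to a late iterate. Note that $\tau_n/T_n\le1/n$. By (3.5) and (3.8),

$$\sum_n\frac{\tau_n}{T_n}\Big(Y_n+\frac{\|r_n\|^2}{\omega_n^2}+\frac{(\Phi_n)_+}{T_n^2}\Big)<\infty .$$

On the other hand, $\sum\tau_n/T_n=\infty$ because $T_n\to\infty$. So the expression in parentheses tends to zero along a subsequence of indices $m$. For large such $m$, let $\hat x_m$ be given by (3.9) for $(x_m,w_m)$, and put

$$X_m=\operatorname{Prox}_{T_m^{-2}F}(\hat x_m),\qquad v_m=T_m^2(\hat x_m-X_m)\in\partial F(X_m).$$

The subgradient inequality and (1.4) give

$$T_m^2\|\hat x_m-X_m\|^2\le F(\hat x_m)-F(X_m)\le o(T_m^2)+C\big(T_m+\|\hat x_m-X_m\|\big).$$

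Therefore $\hat x_m-X_m\to0$. It follows that $E_m(X_m)\to0$ and that $\|v_m\|\le T_m^2$ for large $m$ in the subsequence.

By Lemma 1.1, the proximal sequence started from $X_m$ satisfies $\|v_{n+1}\|\le T_n^2$ for all $n\ge m$. Lemma 3.4 then gives $D_n\le E_m(X_m)+\sum_{j\ge m}\zeta_j$ for all $n\ge m$. We have shown that, for every $\varepsilon>0$, there are an index $m_\varepsilon$ and a proximal sequence with

$$\|x_n-X_n\|\le\varepsilon\quad\text{and}\quad Y_n\le\varepsilon\qquad\text{for all }n\ge m_\varepsilon.\tag{3.11}$$

(i) Proximity operators are nonexpansive. Hence (3.11) gives $\|x_n-X_n^m\|\le2\varepsilon$ for $n\ge m\ge m_\varepsilon$.

(ii) If a solution exists, the sequence $X_n$ in (3.11) converges to one. As $\varepsilon$ is arbitrary, $\{x_n\}$ is a Cauchy sequence, and its limit lies in the closed solution set. If no solution exists, then $\|X_n\|\to\infty$, and so $\|x_n\|\to\infty$.

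(iii) For large $n$, the pairs $(x_n,w_n)$ and $(X_n,KX_n)$ lie in $\operatorname{dom}\Phi$ at distance at most $(1+\|K\|)\varepsilon+\|r_n\|$. The claim follows from $F(X_n)\to\Phi^\star$.

(iv) By (3.11), $Y_n\to0$. So (3.1) gives $\|y_N\|=o(N^a)$, and (2.1) gives the bound $o(1/N)$.

Return to a fixed proximal sequence. Since $D_n$ converges and $v_n$ is bounded, $u_n-X_{n+1}$ is bounded. Lemma 1.1 then shows that $A_n(u_n)\to\Phi^\star$, whether or not $\Phi^\star$ is finite. By (3.4) and Lemma 3.3(ii), $\limsup\bar\Phi_N\le\Phi^\star$. If a solution exists, we may take $X_n$ constantly equal to it. Then $A_n\equiv\Phi^\star$, and $\bar\Phi_N\le\Phi^\star+o(N^{a-1})$.

For the lower bound, (3.5) gives $\omega_N\ge N^{-1/2}/C$. Thus (3.9) applies to $(\tilde x_N,\tilde w_N)$ for large $N$, and $\Phi(\tilde x_N,\tilde w_N)\ge\Phi^\star-CT_N^{-3}$. Since $T_N^{-3}=o(N^{a-1})$, the proof is completed by (2.1). □

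For the accelerated step sizes, $\tau_n$ is exponentially small in $T_n$. This is what makes them independent of the exponent $k$ in Lemma 2.4.

**Theorem 3.6.** *Suppose that $f$ and $g$ are semialgebraic, or that (1.2) holds. Let the step sizes be growing and of order $1$, for example (2.2) with any $\rho>0$. Then, from every starting point:*

(i) *If (1.1) is feasible, then all conclusions of Theorem 3.5 hold. In particular,*

$$\Phi(\tilde x_N,\tilde w_N)\to\Phi^\star\in[-\infty,\infty),\qquad\|K\tilde x_N-\tilde w_N\|=o(1/N),$$

*and $x_n$ converges to a solution if one exists, while $\|x_n\|\to\infty$ otherwise.*

(ii) *If (1.1) is infeasible, then $N\|K\tilde x_N-\tilde w_N\|$ is unbounded.*

*Proof.* Let $k$ be as in Lemma 2.4(i). For large $n$,

$$\tau_nT_n^6/\omega(T_n^4)^2\le\tau_nT_n^{8k+6}\le C(\log n)^{8k+6}/n.$$

Thus (3.5) holds, which proves (i).

For (ii), suppose that $N\|K\tilde x_N-\tilde w_N\|$ is bounded. We show that the problem is feasible. By (2.1), $\|y_n\|\le Cn$. For any $(x,w)\in\operatorname{dom}\Phi$ put

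$$U=T_N^2Q(x,w)+N\|Kx-w\|.$$

Lemma 3.3(i) gives $E_n(x)+\Delta_n\le CU$ for $n_0\le n\le N$, and hence $\|\tilde x_N\|^2\le CU$. Lemma 3.3(ii), applied to (3.2), gives $\bar\Phi_N\le CU$. So $Q_N:=Q(\tilde x_N,\tilde w_N)$ satisfies

$$Q_N\le C\big(T_N^2Q(x,w)+N\|Kx-w\|\big),\tag{3.12}$$

with $C$ independent of $(x,w)$.

Let $\chi=\limsup\log Q_N/\log N$. A fixed pair in (3.12) shows that $\chi\le1$. Now fix $\varepsilon\in(0,1)$ and take $(x,w)=(\tilde x_m,\tilde w_m)$ with $m=\lceil N^{1-\varepsilon}\rceil$. Then $Q_N\le C(T_N^2Q_m+N^\varepsilon)$, so $\chi\le\max\{(1-\varepsilon)\chi,\varepsilon\}$. Therefore $\chi=0$.

Put $t=N^{1/(2k)}$. For large $N$ we now have $\|\tilde x_N\|\le t$ and, by (1.4), $g(\tilde x_N)+f(\tilde w_N)\le t$. Also $\|K\tilde x_N-\tilde w_N\|<N^{-1/2}\le\omega(t)$. Definition 2.3 yields a point $\hat x$ with $F(\hat x)<\infty$. □

For a feasible problem with $\omega(t)\ge t^{-k}$ for large $t$, condition (3.5) also holds for growing step sizes of any order $a\ge(8k+6)/(8k+7)$. If $k$ is known and a solution exists, Theorem 3.5(iv) therefore provides a polynomial rate for the function values.

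Step sizes that grow slightly faster than linearly reach beyond the semialgebraic class.

**Corollary 3.7.** *Fix $\tau,\sigma>0$ with $\tau\sigma\|K\|^2<\psi$. For every feasible problem (1.1) there is a sequence $\{\ell_n\}$ such that Theorem 3.5(i)-(iii) hold with*

$$\tau_n=\tau/(n\ell_n),\qquad\sigma_n=\sig n\ell_n .$$

*For given $\tau$ and $\sigma$, one and the same sequence works for all such problems in which $f$ and $g$ are definable in $\mathbb R_{\exp}$.*

*Proof.* Start with $\ell_1=1$ and proceed in phases $j=1,2,\dots$, using prescribed numbers $\varepsilon_j>0$. In phase $j$, first multiply $\ell_n$ by $1+1/j$ at each step until $\tau_n\le\varepsilon_j$. Then keep $\ell_n$ fixed until $T_n$ has gained at least one further unit. Each phase is finite. The resulting step sizes satisfy Assumption 2.1 and are growing.

Phase $j$ starts from an index $n\ge j$, so its first part adds at most $j\tau_n\le\tau$ to $T_n$. Its second part adds at most $1+\tau$. Thus, throughout phase $j+1$, we have $\tau_n\le\varepsilon_j$ and $T_n\le b_j:=(1+2\tau)(j+2)$. The choice $\varepsilon_j=\omega(b_j^4)^2/b_j^6$ gives (3.5). In the definable case, Lemma 2.4(ii) shows that $\varepsilon_j=1/\exp_j(j)$ gives (3.5) as well. □

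## 4 Analysis of E-GRPDA with slowly growing step sizes

In this section $f$ and $g$ are arbitrary closed proper convex functions, $\Phi^\star$ is finite, and the step sizes are of order $a\in[0,1)$. Put

$$\theta=\frac{1+a}{1-a},\qquad R_N=N^{(1-a)/2},\qquad V(R,\eta)=\inf\{\Phi(x,w)\mid\|x\|\le R,\ \|Kx-w\|\le\eta\}.$$

Then $T_N\asymp R_N^2$, $S_N\asymp R_N^{2\theta}$ and $\sigma_NR_N\asymp R_N^\theta$.

Summation by parts gives

$$\sum_{n=1}^N\lambda_n(\Phi_n-\Phi^\star)=\sum_{n=1}^N\pi_{N,n}(\bar\Phi_n-\Phi^\star),\tag{4.1}$$

where $\pi_{N,n}=(\lambda_n/\sigma_n-\lambda_{n+1}/\sigma_{n+1})S_n$ for $n<N$ and $\pi_{N,N}=\lambda_NS_N/\sigma_N$. These weights are nonnegative, and their sum is $\sum_{n\le N}\lambda_n\asymp T_N$.

**Lemma 4.1.** *If $\liminf\bar\Phi_N\ge\Phi^\star$, then*

$$\sum_{n\le N}\lambda_n(\Phi_n-\Phi^\star)\ge-o(T_N),\qquad\|y_N\|=o(R_N^\theta),\qquad\bar\Phi_N\to\Phi^\star .$$

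*Proof.* The first claim follows from (4.1). Summing (3.2) at $(x,Kx)$ with $x\in\operatorname{dom}F$, we then obtain

$$\limsup_N E_N(x)/T_N\le C\,(F(x)-\Phi^\star),$$

with $C$ independent of $x$. The left side does not depend on $x$, because $|E_N(x)^{1/2}-E_N(x')^{1/2}|\le\|x-x'\|$. It is therefore zero, and (3.1) gives the second claim. Finally, Lemma 3.3(ii) with $D_n=E_n(x)$ gives $\limsup\bar\Phi_N\le F(x)$ for every $x\in\operatorname{dom}F$. □

The next theorem identifies exactly which duality gaps affect the function values.

**Theorem 4.2.** *Let $\Phi^\star$ be finite, and let the step sizes be of order $a\in[0,1)$. For any starting point, $\Phi(\tilde x_N,\tilde w_N)\to\Phi^\star$ if and only if*

$$\lim_{R\to\infty}V(R,R^{-\theta})=\Phi^\star.\tag{4.2}$$

*In that case $\|K\tilde x_N-\tilde w_N\|=o(N^{-(1+a)/2})$.*

*Proof.* *Sufficiency.* For large $N$, choose $\xi_N$ with $\|\xi_N\|\le R_N/2$ and $F(\xi_N)\to\Phi^\star$. Let $M\ge1$, $\|x\|\le MR_N$ and $\|Kx-w\|\le MR_N^{-\theta}$. The convex combination of $(x,w)$ and $(\xi_N,K\xi_N)$ with weight $1/(2M)$ on the first pair is admissible for $V(R_N,R_N^{-\theta})$. By convexity and (4.2),

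$$\Phi(x,w)\ge\Phi^\star-M\varepsilon_N,\qquad\varepsilon_N:=2\big|V(R_N,R_N^{-\theta})-\Phi^\star\big|+2\big(F(\xi_N)-\Phi^\star\big)\to0.\tag{4.3}$$

Fix $x^\circ\in\operatorname{dom}F$, and define the nondecreasing sequence $M_N\ge1$ by

$$M_N^2=1+\max_{n_0\le n\le N}\frac{E_{n+1}(x^\circ)+\Delta_n}{T_n}.$$

Then $\|\tilde x_N\|\le CM_NR_N$. By (2.1) and (3.1), also $\|K\tilde x_N-\tilde w_N\|\le CM_NR_N^{-\theta}$. So (4.3) gives, for large $N$,

$$\bar\Phi_N\ge\Phi(\tilde x_N,\tilde w_N)\ge\Phi^\star-CM_N\varepsilon_N.\tag{4.4}$$

By (4.1), $\sum_{n\le N}\lambda_n(\Phi_n-\Phi^\star)\ge-CM_NT_N$. Summing (3.2) at $(x^\circ,Kx^\circ)$ now gives $E_{N+1}(x^\circ)+\Delta_N\le CM_NT_N$. Hence $M_N^2\le1+CM_N$, and $M_N$ is bounded. Both conclusions follow from (4.4), Lemma 4.1 and (2.1).

*Necessity.* Suppose that $\Phi(\tilde x_N,\tilde w_N)\to\Phi^\star$ but (4.2) fails. Lemma 4.1 applies by (2.1). We always have $\limsup V(R,R^{-\theta})\le\Phi^\star$. So there is $\gamma>0$ such that, for infinitely many $N$, some pair $(x^N,w^N)$ satisfies

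$$\|x^N\|\le2R_N,\qquad\|Kx^N-w^N\|\le R_N^{-\theta},\qquad\Phi(x^N,w^N)\le\Phi^\star-\gamma .$$

Fix $x^\circ\in\operatorname{dom}F$ and $s\in(0,1)$, and put $(x,w)=s(x^N,w^N)+(1-s)(x^\circ,Kx^\circ)$. Sum (3.2) at this pair over $n_0\le n\le N$, and divide by $2\sum_{n=n_0}^N\lambda_n\asymp R_N^2$.

By Lemma 4.1, the terms $\langle y_n,Kx-w\rangle$ contribute $o(1)$, and the weighted mean of the $\Phi_n$ is at least $\Phi^\star-o(1)$. Also $E_{n_0}(x)\le8s^2R_N^2+\mathcal O(1)$. Letting $N\to\infty$ along the chosen indices, we get

$$0\le-s\gamma+\big(F(x^\circ)-\Phi^\star\big)+Cs^2,$$

with $C$ independent of $s$ and $x^\circ$. Letting $F(x^\circ)\to\Phi^\star$ gives $\gamma\le Cs$, which is false for small $s$. □

We apply this criterion to the semidefinite program

$$\min\{\langle B,X\rangle\mid\mathcal AX=b,\ X\in\mathbb S^m_+\}.\tag{4.5}$$

This is (1.1) with $h=\langle B,\cdot\rangle$ and $K=\mathcal A$, where $g$ and $f$ are the indicator functions of $\mathbb S^m_+$ and $\{b\}$. The *singularity degree* is the least number of facial reduction steps needed to reach the smallest face of $\mathbb S^m_+$ that contains the feasible set.

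We use Sturm's error bound [20], see also [7]. If (4.5) is feasible and has singularity degree at most $d$, then on each bounded subset of $\mathbb S^m_+$ the distance from $X$ to the feasible set is at most $C\|\mathcal AX-b\|^{2^{-d}}$.

**Corollary 4.3.** *Let $d\ge1$, and let the step sizes be of order $a\in[0,1)$.*

(i) *If $a>1-2^{1-d}$, then $\langle B,\tilde x_N\rangle\to\Phi^\star$ and $\mathcal A\tilde x_N\to b$ on every program (4.5) that has a solution and singularity degree at most $d$.*

(ii) *If $a\le1-2^{1-d}$, there is such a program, with $m=2d$, on which $\langle B,\tilde x_N\rangle$ fails to converge to $\Phi^\star$ from every starting point.*

*Proof.* Put $\beta=2^{-d}$. The inequality $a>1-2^{1-d}$ is equivalent to $\beta(1+\theta)>1$.

(i) Let $X^\star$ be a solution. Let $R\ge1$, and let $X\in\mathbb S^m_+$ satisfy $\|X\|\le R$ and $\|\mathcal AX-b\|\le R^{-\theta}$. The matrix $X'=X^\star+(X-X^\star)/R$ is positive semidefinite, lies in a fixed bounded set, and has residual at most $R^{-1-\theta}$. By the error bound,

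$$\langle B,X\rangle-\Phi^\star=R\big(\langle B,X'\rangle-\Phi^\star\big)\ge-CR^{1-\beta(1+\theta)}\to0 .$$

So (4.2) holds.

(ii) We use a chain of constraints of the kind found in [20]:

$$\min\{-X_{d,2d}\mid X_{11}=0,\ \ X_{i+1,i+1}=X_{i,d+i}\ \ (1\le i<d),\ \ X\in\mathbb S_+^{2d}\}.$$

The constraints force rows $1,\dots,d$ to vanish in turn, one in each facial reduction step. Every matrix in the remaining face is feasible and optimal. Hence $\Phi^\star=0$, and the singularity degree is at most $d$.

For large $R$ put $\varrho=R/(2d)$, $\eta=R^{-\theta}$ and $\nu_i=\varrho^{1-2^{-i}}\eta^{2^{-i}}$. For $1\le i\le d$ set

$$X_{ii}=\nu_{i-1},\qquad X_{i,d+i}=X_{d+i,i}=\nu_i,\qquad X_{d+i,d+i}=\varrho,$$

and let all other entries be zero. Since $\nu_i^2=\nu_{i-1}\varrho$, this matrix is positive semidefinite. Its Frobenius norm is at most $R$, and it violates only the first constraint, by $\eta$. Its objective value is

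$$-\nu_d=-(2d)^{\beta-1}R^{1-\beta(1+\theta)},$$

which is negative and bounded away from zero. So (4.2) fails. □

The case $d=1$, $a=0$ of (ii) is example (1.3). As $d$ grows, (ii) excludes every order $a<1$.

Growth $\sigma_n\asymp n^a$ with $a>1$ and $\tau_n\asymp n^{-a}$ fails for a simpler reason. On the problem $\min\{x^{(2)}\mid x^{(1)}=0,\ x\ge0\}$, induction gives $x_n^{(2)}\ge x_0^{(2)}-\sum_j\tau_j$, and this sum is finite. Thus $a=1$ is the only exponent for which E-GRPDA succeeds on all solvable semidefinite programs.

## 5 An impossibility result

By Corollary 3.7, each feasible problem admits suitable step sizes. We now show that no rule can find them for all problems, and that changing the algorithm does not help. The proof is a resisting oracle argument in the tradition of [15].

Write $x=(s,t)\in\mathbb R^2$. Let $h=0$ and $Kx=s$, and let $f$ be the indicator function of $\{0\}$. For $\Omega\subset(0,\infty)^2$, define

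$$g_\Omega(s,t)=-\sqrt s+\max\Big\{0,\ \sup_{(\alpha,\beta)\in\Omega}(1-\alpha s-\beta t)\Big\}\qquad(s\ge0,\ t\ge1),$$

with $g_\Omega=+\infty$ elsewhere. This function is closed, proper and convex.

Let $\beta_\Omega=\inf\{\beta\mid(\alpha,\beta)\in\Omega\}$. If $\beta_\Omega=0$, the optimal value is $1$ and every feasible point is a solution. If $\beta_\Omega>0$, the optimal value is $0$, and it is attained exactly at the feasible points with $t\ge1/\beta_\Omega$. So each of these problems has a solution.

An algorithm knows all the data except $\Omega$. Before each of its outputs it makes finitely many adaptive queries, and it may use randomness. A query $(\tau,\xi)$ is answered by the point $\operatorname{Prox}_{\tau g_\Omega}(\xi)$ and the value of $g_\Omega$ there. Every answer has $s>0$, because $-\sqrt s$ has infinite slope at $0$ and the other term of $g_\Omega$ is nonincreasing in $s$.

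**Theorem 5.1.** *No such algorithm outputs, for every $\Omega$, numbers that converge in probability to the optimal value. Nor does any such algorithm output, for every $\Omega$, points that converge in probability to a solution.*

*Proof.* For $M>0$ let $H_M=\{(\alpha,\beta)\in(0,\infty)^2\mid4\alpha\beta=M^2\}$. For $s>0$, the supremum of $1-\alpha s-\beta t$ over $H_M$ is $1-M\sqrt{st}$, and it is attained at $\beta=\frac M2\sqrt{s/t}$. We use two observations about an answer $(s,t)$.

(a) The answer is unchanged if we add to $\Omega$ any subsets of sets $H_M$ with $M\sqrt{st}\ge1$. Indeed, the function can only increase, and its value at $(s,t)$ stays the same.

(b) An answer for $\Omega\cup H_M$ is also the answer for $\Omega\cup(H_M\cap\{\beta\ge\beta_0\})$, provided that $\frac M2\sqrt{s/t}>\beta_0$. Indeed, the two functions agree near $(s,t)$, and a local minimizer of a convex function is global.

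Suppose that the outputs $p_N$ converge in probability to the optimal value for every $\Omega$. We construct sets $\emptyset=\Omega_0\subset\Omega_1\subset\cdots$ with $\beta_{\Omega_j}>0$, and indices $N_j,N_j'\ge j$, such that on $\Omega_j$

$$\mathbb P(p_{N_j}>2/3)\ge0.9,\qquad\mathbb P(p_{N_j'}<1/3)\ge0.9.\tag{5.1}$$

Assume that the stages $i<j$ are complete. Choose $M_j$ so large that the following holds for each $1\le i<j$. With probability at least $1-2^{-j}/10$, all answers received on $\Omega_i$ up to the outputs $N_i$ and $N_i'$ satisfy $M_j\sqrt{st}\ge1$.

On $\Omega_{j-1}\cup H_{M_j}$ the optimal value is $1$. So for some $N_j\ge j$ we have $p_{N_j}>2/3$ with probability at least $0.95$. Choose $\beta_j>0$ so small that, with probability at least $0.95$, all answers in that run up to output $N_j$ satisfy $\frac{M_j}2\sqrt{s/t}>\beta_j$. Put

$$\Omega_j=\Omega_{j-1}\cup\big(H_{M_j}\cap\{\beta\ge\beta_j\}\big).$$

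The first inequality in (5.1) follows from (b). On $\Omega_j$ the optimal value is $0$, so the second inequality holds for some $N_j'\ge j$.

Now let $\Omega=\bigcup_j\Omega_j$, and use the same random seed in all runs. By (a), the runs on $\Omega$ and $\Omega_i$ coincide up to the outputs $N_i$ and $N_i'$ with probability at least $0.9$. Hence, on $\Omega$, both events in (5.1) have probability at least $0.8$ at every stage. This contradicts convergence in probability.

For the second claim, choose $M_j$ in the same way and take $\beta_j=1/j$. Every solution for $\Omega_j$ has $t\ge j$. So we can choose $N_j=N_j'\ge j$ such that, on $\Omega_j$, this output has $t>j-1$ with probability at least $0.9$. By (a), the outputs on $\bigcup_j\Omega_j$ are not bounded in probability, and so they do not converge. □

## 6 Conclusions

The step sizes that accelerate E-GRPDA on strongly convex problems also remove its dependence on duality. For semialgebraic $f$ and $g$, the asymptotic behavior of one run determines feasibility, the optimal value and its attainment, and the iterates converge to a solution when there is one. No other power growth of the dual step sizes does this on all semidefinite programs, and no algorithm based on proximity operators does it on all convex problems.

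These guarantees are asymptotic, and they provide no finite stopping test. With the accelerated step sizes, the proximal sequence that is tracked has total step length of order $\log n$, so convergence can be slow. We make no claim of practical efficiency. It remains open whether a single adaptive step size rule can retain the conclusions of Theorem 3.6 and also recover the rate $\mathcal O(1/N)$ whenever a saddle point exists.
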